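# On the Exact Budget of Nonlinear Sequential Elimination for Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best-arm identification among $K$ arms with the Nonlinear Sequential Elimination algorithm of Shahrampour, Noshad and Tarokh. The algorithm has an exponent $p$, and $p=1$ gives Successive Rejects. Its known guarantee asks for a budget of order $C_pH(p)\ln(K/\delta)$ to reach error probability $\delta$, where $C_pH(p)$ measures the complexity of the instance. We determine how far this can be improved. For Bernoulli rewards, the worst-case budget is
$$K+(1+o(1))\,C_pH(p)\,(1-\delta)^p\max\Big\{\ln\frac1\delta,\ \frac12\ln\frac{\ln K}{\delta}\Big\}$$
as $K\to\infty$. For arbitrary rewards in $[0,1]$, the same formula holds without the factor $(1-\delta)^p$. Below a critical budget, the worst-case success probability on Bernoulli arms therefore grows as the budget to the power $1/p$. We also identify the worst gaps for every finite $K$ and every budget. Finally, we prove that for $p=1$ no algorithm has an asymptotically better success probability, whereas for $p\ne1$ the factor $\ln\ln K$ disappears once the exponent of the algorithm is moved toward $1$.

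## I. Introduction

In a stochastic multi-armed bandit, a player repeatedly pulls one of $K$ arms and receives a noisy reward. In fixed-budget best-arm identification, the player has $T$ pulls and must then name the arm with the largest mean. The standard methods discard arms on a schedule that is fixed in advance. They include Successive Rejects (`Succ-Rej`) [2] and Sequential Halving (`Seq-Halv`) [3]. Shahrampour, Noshad and Tarokh [1] analyzed general schedules and proposed Nonlinear Sequential Elimination (`N-Seq-El`), whose schedule is a power of the number of remaining arms.

The guarantees for these methods have the form $\beta\exp(-T/\alpha)$. The rate $\alpha$ is by now well understood, since it can be isolated by letting $T\to\infty$ with $K$ fixed. That limit does not tell us what budget brings the error down to a prescribed level when there are many arms. For instance, the known bounds for constant error make `Succ-Rej` more expensive than `Seq-Halv` by a factor of order $\ln K/\ln\ln K$ [3]. They do not say whether this difference is real.

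### A. Our Contribution

We find the worst-case budget of `N-Seq-El`, with its leading constant, for every exponent $p$. The result covers all error levels from arbitrarily small to close to one.

For $[0,1]$ rewards, the prefactor $K-1$ of [1] can be lowered to order $\ln K$, and essentially no further. The worst-case success probability jumps from $0$ to $1$ at the budget $T^*=\frac12C_pH(p)\ln\ln K$.

For Bernoulli rewards there is no jump. The worst-case success probability is asymptotic to $\min\{1,((T-K)/T^*)^{1/p}\}$. When its budget is too small, the algorithm performs as if it had discarded at random just enough arms to make the remaining problem solvable.

We further show that, on Bernoulli arms, the error of every schedule is monotone in each suboptimal mean. Lastly, we decide whether the factor $\ln\ln K$ is due to the problem or to the algorithm. It is due to the problem exactly when $p=1$.

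### B. Related Work

Carpentier and Locatelli [4] showed that a factor $\ln K$ in the rate is unavoidable when the complexity is unknown, and Goldberger [8] gives a recent refinement. Large-deviation rates of `Succ-Rej` are derived in [5], [6]. The closest recent work is that of Khair and Komiyama [7], who optimize the rate over all schedules. They exploit the fact that the best arm must lose to all its competitors at once, which we also use. These results concern the rate. The finite-budget bounds in [7] have a prefactor of order $K^2$ for `Succ-Rej`, and $2^{K-1}-1$ for the optimized schedule.

Iterated logarithms are familiar in the fixed-confidence setting [9], [10]. Chen and Li [11] proved a lower bound with a factor $\ln\ln K$, and their gap-entropy conjecture was resolved in [12]. The bounds of [11], [12] concern algorithms that are correct on every instance, and they hold up to constant factors. From [9], [11] we borrow the idea of finding, by pigeonhole, a range of sample sizes in which the algorithm rarely stops. Changes of measure between relabelings of an instance appear in [2], [13].

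Gupta and Miescke [14] proved that keeping the arms with the largest sums is optimal, for given subset sizes, in log-concave exponential families. Our Lemma A is a version of their result, and we include a short proof. Least favorable configurations for two-stage procedures are studied in [15].

### C. Organization

Section II states the problem and compares the guarantees. Section III gives the worst instance and a finite-budget upper bound. Section IV contains the main result, and Section V discusses the choice of $p$. We conclude in Section VI. All proofs are in the Appendix (Section VII).

## II. Preliminaries

**Notation:** We write $\Lambda:=\ln\ln K$. The standard normal distribution function is $\Phi$, and $\mathrm{kl}(u,v)$ is the Kullback–Leibler divergence between Bernoulli laws with means $u$ and $v$. Asymptotic statements refer to $K\to\infty$ with $p$ fixed.

### A. Problem Statement

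Each arm has an i.i.d. stream of rewards in $[0,1]$, and the streams are independent. The means are $\mu_1>\mu_2\ge\dots\ge\mu_K$, and the gaps are $\Delta_i:=\mu_1-\mu_i$. We let $\hat\mu_{i,n}$ be the average of the first $n$ rewards in stream $i$, whether or not the player draws them. The player sees the arms under uniformly random labels, and ties are broken by label.

A *schedule* is a sequence of integers $1\le n_K\le\dots\le n_2$. Its elimination algorithm runs through the stages $g=K,K-1,\dots,2$. At stage $g$ there are $g$ remaining arms. Each is pulled until it has $n_g$ samples, and the one with the smallest average is discarded. The last remaining arm is the output. This is the General Sequential Elimination algorithm of [1], indexed by the number of remaining arms. Repeated values of $n_g$ discard several arms at once.

For $p>0$ and $T>K$, `N-Seq-El` and its complexity measure are defined by
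$$n_g=\Big\lceil\frac{T-K}{C_p\,g^p}\Big\rceil,\qquad C_p:=2^{-p}+\sum_{g=2}^Kg^{-p},\qquad H(p):=\max_{i\ge2}\frac{i^p}{\Delta_i^2}.$$
We say that a budget and an instance are *at level $x$* if
$$T-K\ge x\,C_pH(p).$$
In that case,
$$n_g\Delta_i^2\ge x\,(i/g)^p\qquad\text{for all } i,g\ge2. \tag{1}$$

**Problem.** *Find the infimum of all $x$ such that `N-Seq-El` has error probability at most $\delta$ for every budget and instance at level $x$.*

We denote this infimum by $x_{[0,1]}(K,\delta)$. When only Bernoulli instances are allowed, we denote it by $x_{\rm Ber}(K,\delta)$.

### B. Previous Performance Guarantees and Our Result

Define
$$L(K,\delta):=\max\Big\{\ln\frac1\delta,\ \frac12\ln\frac{\ln K}{\delta}\Big\}.$$
The first term is the larger one exactly when $\delta\le1/\ln K$. Table I compares the guarantees.

**Table I.** The level $x$ that gives error probability $\delta$.

| Source | Scope | Level | Matching lower bound |
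|---|---|---|---|
| [2] | $[0,1]$, $p=1$ | $\ln\frac{K(K-1)}{2\delta}$ | no |
| [1, Proposition 3], as stated | $[0,1]$ | $\frac12\ln\frac{K-1}{\delta}$ | no |
| Theorem 3 | $[0,1]$ | $(1+o(1))\,L(K,\delta)$ | yes |
| Theorem 3 | Bernoulli | $(1+o(1))(1-\delta)^pL(K,\delta)$ | yes |

The second row comes from the bound $(K-1)e^{-2x}$, which needs a correction when $x$ is large. Take Bernoulli arms with means $\frac12,\frac12-d,0,\dots,0$ and $T=K+\lceil xC_pH(p)\rceil$. As $d\to0$, we have $n_K\to\infty$ and $n_2d^2\to x$. Arms $1$ and $2$ reach the last stage with probability tending to one, so the central limit theorem gives
$$\mathbb P(\text{error})\longrightarrow\Phi(-\sqrt{2x}). \tag{2}$$
For large $x$ the limit is $e^{-x-O(\ln x)}$, which eventually exceeds $(K-1)e^{-2x}$. The cause is that Hoeffding's inequality for the difference of two averages gives $e^{-n\Delta^2}$, not $e^{-2n\Delta^2}$. We will see that the constant $2$ of [1] is nevertheless the right one for the stages with many remaining arms.

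## III. The Worst Case of Sequential Elimination

It is not obvious that larger gaps help an elimination algorithm, because a mediocre arm can knock out a dangerous one. For general rewards they need not help.

For example, take $K=3$, $p=1$ and $T=7$, so that $n_3=1$ and $n_2=2$. Let arm 1 always pay $0.55$. Let arm 2 pay $1$ with probability $0.4$, and $0.2$ otherwise. If arm 3 always pays $0.3$, the error probability is $0.4$. If it always pays $0.1$, the error probability is $0.64$.

Our first theorem rules this out for Bernoulli arms.

**Theorem 1.** *For Bernoulli rewards and every schedule, the error probability is nondecreasing in each suboptimal mean $\mu_j\in[0,\mu_1)$. Consequently, among the Bernoulli instances with a given $\mu_1$ and $H(p)\le H$, it is largest at*
$$\mu_i=\mu_1-\sqrt{i^p/H},\qquad i=2,\dots,K. \tag{3}$$

On the instance (3), the quantity $n_g\Delta_g^2$ is essentially the same at all $K-1$ stages of `N-Seq-El`. Nearby stages, however, reuse almost the same samples. The best arm thus faces only about $\ln K$ separate tests, which suggests the next bound.

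**Theorem 2.** *For every $p>0$ and $\varepsilon\in(0,1)$ there is a constant $c=c(p,\varepsilon)$ with the following property. For every $K\ge2$ and all $[0,1]$ rewards, `N-Seq-El` at level $x$ satisfies*
$$\mathbb P(\text{error})\le c\,e^{-x}+c\,(\ln K)\,e^{-2(1-\varepsilon)x}.$$

The first term accounts for the last few stages, and the second for all the others. With $p=1$, the theorem shows that `Succ-Rej` needs only $\mathcal O\big(H(1)\ln K\,\ln\frac{\ln K}{\delta}\big)$ pulls. This is the order established for `Seq-Halv` in [3].

## IV. Performance in Several Budget Regimes

We now state the main result.

**Theorem 3.** *Fix $p>0$ and $a>0$. As $K\to\infty$, uniformly over $0<\delta\le1-\Lambda^{-a}$,*
$$x_{[0,1]}(K,\delta)=(1+o(1))\,L(K,\delta),\qquad x_{\rm Ber}(K,\delta)=(1+o(1))\,(1-\delta)^p\,L(K,\delta).$$

There are three regimes.

1. **Very small error.** For $\delta\le1/\ln K$, the final comparison of two arms sets the budget.
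2. **Small error.** For $1/\ln K<\delta=o(1)$, the $\ln K$ separate tests set the budget, and the two reward classes agree.
3. **Error bounded away from zero.** The two classes separate, as the following corollary describes.

**Corollary 4.** *Let $S_{\rm Ber}(x)$ and $S_{[0,1]}(x)$ be the infima of the success probability of `N-Seq-El` over budgets and instances at level $x$. Fix $x_0>0$ and $\varepsilon\in(0,1)$. Uniformly over $x\ge x_0$,*
$$S_{\rm Ber}(x)=(1+o(1))\min\Big\{1,\Big(\frac{2x}{\ln\ln K}\Big)^{1/p}\Big\}.$$
*In contrast, $S_{[0,1]}(x)\to0$ if $2x\le(1-\varepsilon)\ln\ln K$, and $S_{[0,1]}(x)\to1$ if $2x\ge(1+\varepsilon)\ln\ln K$.*

The exponent $1/p$ has a simple source. Suppose that we keep each arm with probability $\sigma$ and discard the rest unseen. Ranks shrink by about a factor $\sigma$, so the level rises to about $x/\sigma^p$. This reaches the critical value $\Lambda/2$ at $\sigma=(2x/\Lambda)^{1/p}$, and the best arm is kept with that probability.

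`N-Seq-El` neither subsamples nor knows $\sigma$, but we prove that it does at least as well. The lower bound shows that it does no better: to keep the best arm with probability $\sigma$, it must keep a fraction $\sigma$ of all the arms that it cannot yet safely reject.

## V. The Choice of Nonlinearity

For the class $H(p)\le H$, the natural choice is to run the algorithm with the same exponent $p$. For $p\ne1$, this choice can be improved.

**Proposition 5.** *Let $p\neq1$, and let $q$ lie strictly between $p$ and $1$. There is a constant $c=c(p,q)$ such that, for $[0,1]$ rewards and $T-K\ge xC_pH(p)$, `N-Seq-El` with exponent $q$ has error probability at most $c\,e^{-x/c}$.*

At any fixed $\delta$, the exponent $q$ therefore saves a factor of order $\ln\ln K$ over the exponent $p$. For $p=1$ no saving is possible, even for a player who knows all the means up to relabeling.

**Theorem 6.** *Let $H\ge K^2$, and consider the Bernoulli instance (3) with $p=1$ and $\mu_1=\frac12$. Every algorithm that makes at most $T$ pulls has success probability at most*
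$$(1+o(1))\,\frac{2T}{H\ln K\,\ln\ln K}+o\Big(\frac1{\ln\ln K}\Big),$$
*where the $o(\cdot)$ terms depend only on $K$.*

Since $C_1\sim\ln K$, this bound matches Corollary 4. Thus, for $H\ge K^2$ and at every budget $T\ge x_0H\ln K$, `Succ-Rej` attains the minimax success probability over Bernoulli instances with $H(1)\le H$, up to a factor $1+o(1)$. It does so without knowing $H$.

## VI. Conclusion

We determined the worst-case budget of Nonlinear Sequential Elimination to first order. For Bernoulli arms we also found its worst gaps and its success probability below the critical budget. That probability is asymptotically optimal among all algorithms when $p=1$, and it can be improved by changing the exponent when $p\neq1$.

Theorems 1 and 2 and Proposition 5 hold for every $K$. The other results are limits on the scale $\ln\ln K$, so they should not be read as numerical predictions for moderate $K$. Their second-order terms remain open, as does the case in which $p$ tends to $1$ with $K$.

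## VII. Appendix

**Fact 1** (Hoeffding). *A sum of $m$ independent variables, each in an interval of length $w$, exceeds its mean by $u>0$ or more with probability at most $e^{-2u^2/(mw^2)}$. In particular, $\mathbb P(\hat\mu_{1,n}\le\hat\mu_{i,n})\le e^{-n\Delta_i^2}$. Moreover,*
$$\mathbb P(\exists\, n\ge m:\ \hat\mu_{i,n}\ge\mu_i+u)\le e^{-2mu^2},$$
*and the same holds for downward deviations.*

The last bound is the maximal inequality for the supermartingale $\exp(4un(\hat\mu_{i,n}-\mu_i)-2nu^2)$.

**Fact 2** (see [16, Chapters 14–15]). *We have $\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}$, and $\mathrm{kl}(\frac12-d,\frac12)\sim2d^2$ as $d\to0$. Two laws with divergence $D$ differ by at most $\sqrt{D/2}$ on every event. The divergence between the histories of an algorithm on two instances is the sum, over the arms, of the expected number of pulls times the divergence of that arm.*

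### Proof of Theorem 1

Fix a schedule, and take any number $k$ of Bernoulli arms with uniformly random labels, arm 1 being the best.

A *rule* starts with all labels. At stage $g$ it sees the first $n_g$ rewards of every label, and it may use independent randomness. It then permanently discards any labels it likes, provided that at most $g-1$ remain. It succeeds if arm 1 remains at the end. A rule is *greedy* at stage $g$ if, from its current set $A$, it keeps $\min\{|A|,g-1\}$ labels with the largest averages.

**Lemma A.** *Let $\tau$ be a stopping time whose value is a stage or "never". Making a rule greedy from stage $\tau$ onward does not decrease its success probability.*

*Proof.* Put $n=n_2$, and let $\mathbb E_0$ denote expectation when all rewards are fair coins. For a label $u$ and a vector $s$ of reward sums, define
$$W_u(s):=\frac{2^{kn}}{k!}\sum_{\pi:\,\pi(u)=1}\ \prod_v\mu_{\pi(v)}^{s_v}(1-\mu_{\pi(v)})^{n-s_v},$$
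where $\pi$ ranges over the bijections from labels to arms. The success probability of a rule equals $\mathbb E_0\sum_{u\in A}W_u(s)$, where $A$ is its final set and $s$ is the vector of sums after $n$ samples.

If $s_u\ge s_v$, then $W_u(s)\ge W_v(s)$. To see this, pair each $\pi$ with the bijection that exchanges $u$ and $v$, and use $\mu_1(1-\mu_j)\ge\mu_j(1-\mu_1)$.

Call a function $V(s,A)$ *regular* if:

- (a) it is invariant under simultaneous relabeling of $s$ and $A$;
- (b) it is nondecreasing in $A$;
- (c) $V(s,A\cup\{u\})\ge V(s,A\cup\{v\})$ whenever $u,v\notin A$ and $s_u\ge s_v$.

The terminal payoff $\sum_{u\in A}W_u(s)$ is regular. The optimal value under $\mathbb E_0$ is computed from it by backward induction, using two operations.

The first operation accounts for one more sample of every label. It maps $V$ to $\mathbb E_0V(s+\xi,A)$, with $\xi$ uniform on $\{0,1\}^k$. It clearly preserves (a) and (b). If $s_u=s_v$, then (c) follows from (a). If $s_u>s_v$, then $s_u+\xi_u\ge s_v+\xi_v$ always holds, and (c) follows again.

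The second operation accounts for stage $g$. It maps $V$ to $\max\{V(s,B):B\subseteq A,\ |B|\le g-1\}$. It clearly preserves (a) and (b). For (c), replace $v$ by $u$ in a maximizer that contains $v$.

Hence all the value functions are regular. By (b) and (c), every greedy choice attains the maximum in the second operation. So from every state, greedy play attains the optimal value. Conditioning on the history at $\tau$ proves the lemma. ∎

Now fix $j\ge2$ and two values for its mean. Couple the two streams of arm $j$ so that one is termwise at most the other. Call the corresponding runs of the algorithm the low run and the high run. Condition on both streams and on the label of arm $j$. The other $K-1$ arms still have uniformly random labels.

Let $\tau$ be the stage at which the low run discards $j$. Before $\tau$, the two runs discard the same arms, because raising an arm that is not last does not change which arm is last. If $\tau$ never occurs, both runs fail.

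Restricted to the other $K-1$ arms, the high run is a rule. The low run keeps all $\tau-1$ remaining other arms at stage $\tau$, and it discards the worst of them at each later stage. It is therefore the same rule made greedy from $\tau$ onward. By Lemma A, it succeeds at least as often.

Finally, $H(p)\le H$ means that $\Delta_i\ge\sqrt{i^p/H}$ for all $i\ge2$. Raising the means one at a time gives (3). ∎

### Proof of Theorem 2

We prove a bound for an arbitrary schedule and instance. Given $p$, define
$$y_g:=\min_{i\ge\max\{2,\,g/2\}}n_g\Delta_i^2\,(g/i)^p.$$

**Lemma B.** *For $p>0$ and $\varepsilon\in(0,1)$ there are constants $c$, $g_0$ and $\eta\in(0,\frac14]$ with the following property. Put $b_0=K$ and $b_{j+1}=\lceil(1-\eta)b_j\rceil-1$. For every $g_1\ge g_0$,*
$$\mathbb P(\text{error})\le c\sum_{g<g_1}g\,e^{-y_g}+c\sum_{j:\,b_j\ge g_1}e^{-2(1-\varepsilon)y_{b_j}}. \tag{4}$$
*The second sum has at most $1+\eta^{-1}\ln K$ terms.*

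*Proof.* At stage $g$, some remaining arm has index at least $g$. By Fact 1, arm 1 is discarded at this stage with probability at most $\sum_{i\ge g}e^{-y_g(i/g)^p}$. For $y_g\ge1$, this is at most
$$e^{-y_g}\sum_{i\ge g}e^{1-(i/g)^p}\le c\,g\,e^{-y_g}.$$
For $y_g<1$, the bound $c\,g\,e^{-y_g}$ is trivial. This gives the first sum in (4).

Every stage $g\ge g_1$ lies in a block $[(1-\eta)b,b]$ with $b=b_j\ge g_1$. Fix such a block, and put
$$y=y_b,\qquad d=\sqrt{y/n_b},\qquad\theta=\mu_1-(1-\varepsilon/2)d.$$
Choose $\eta\le\frac14$ so that $(1-2\eta)^{p/2}\ge1-\varepsilon/4$. By Fact 1, the probability that $\hat\mu_{1,n}\le\theta$ for some $n\ge n_b$ is at most $e^{-2(1-\varepsilon)y}$.

Suppose that this does not happen, and that arm 1 is discarded at a stage $g$ of the block. Then the event $E_i:=\{\exists\, n\ge n_b:\hat\mu_{i,n}>\theta\}$ occurs for $g-1$ suboptimal arms. At least $\eta b$ of them have $i\ge(1-2\eta)b$. For these $i$, we have $\Delta_i\ge d(i/b)^{p/2}\ge(1-\varepsilon/4)d$, and hence
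$$\theta-\mu_i\ge\frac\varepsilon4\,d\,(i/b)^{p/2}.$$
By Fact 1, for $y\ge1$,
$$\sum_{i\ge(1-2\eta)b}\mathbb P(E_i)\le\sum_{i\ge b/2}e^{-\varepsilon^2y(i/b)^p/8}\le c_1b\,e^{-c_2y},$$
where $c_1=\int_0^\infty e^{-\varepsilon^2u^p/16}du$ and $c_2=\varepsilon^22^{-p}/16$.

The events $E_i$ are independent. So at least $m=\lceil\eta b\rceil$ of them occur with probability at most
$$\frac{(c_1be^{-c_2y})^m}{m!}\le\Big(\frac{e\,c_1e^{-c_2y}}{\eta}\Big)^m.$$
For $y$ above a constant $y_0$, this is at most $e^{-c_2\eta by/2}$. That in turn is at most $e^{-2y}$ once $b\ge g_0:=4/(c_2\eta)$. The block therefore contributes at most $2e^{-2(1-\varepsilon)y}$. The case $y<y_0$ is absorbed into $c$.

The bound on the number of blocks follows from $b_{j+1}<(1-\eta)b_j$. ∎

By (1), `N-Seq-El` at level $x$ has $y_g\ge x$ for all $g$. Theorem 2 follows from (4) with $g_1=g_0$. ∎

### Proof of Theorem 3

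Fix $\varepsilon\in(0,\frac15)$, write $L=L(K,\delta)$, and let $K$ be large in terms of $p$, $a$ and $\varepsilon$. It suffices to prove each bound up to a factor that tends to $1$ as $\varepsilon\to0$. We call a quantity *negligible* if it is $o(\Lambda^{-m})$ for every $m$, uniformly in $\delta$. Put $\rho:=\lceil e^{\sqrt\Lambda}\rceil$.

**Step 1: upper bound for $[0,1]$ rewards.** At $x=L/(1-\varepsilon)^2$, each term in Theorem 2 is at most $c\,\delta e^{-\varepsilon L}$. Since $L\ge\Lambda/2\to\infty$, the error is at most $\delta$. This also gives the Bernoulli upper bound for $\delta<\varepsilon$.

**Step 2: upper bound for Bernoulli rewards and $\delta\ge\varepsilon$.** Put
$$\sigma=(1+\varepsilon)(1-\delta)<1,\qquad y=\frac{\Lambda}{2(1-\varepsilon)^2},\qquad x=\frac{\sigma^py}{(1-\varepsilon)^p}.$$
Take a budget and an instance at level $x$. Consider the rule that first keeps each label independently with probability $\sigma$, and then plays greedily on the kept labels. By Lemma A with $\tau=K$, `N-Seq-El` succeeds at least as often as this rule.

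Condition on arm 1 being kept. On the $K'$ kept arms, the rule is the elimination algorithm with schedule $n_{K'},\dots,n_2$. Let $r_i$ be the original index of the $i$-th best kept arm.

If $r_i<(1-\varepsilon)i/\sigma$, then a binomial variable with mean at most $(1-\varepsilon)i$ is at least $i-1$. By the Chernoff bound, this has probability exponentially small in $i$, uniformly in $\sigma$. Also, $r_2<\varepsilon/(8\sigma)$ has probability at most $\varepsilon/8$. So there is $i_0=i_0(\varepsilon)$ such that, with probability at least $1-\varepsilon/4$,
$$r_i\ge\frac{(1-\varepsilon)\,i}{\sigma}\quad(i_0\le i\le K'),\qquad r_i\ge\frac{\varepsilon\, i}{8i_0\sigma}\quad(2\le i\le K').$$

By (1), we have $n_g\Delta_{r_i}^2(g/i)^p\ge x(r_i/i)^p$. On the event above, the kept instance therefore has $y_g\ge y$ for $g\ge2i_0$, and $y_g\ge(\varepsilon/(8i_0))^py$ for all $g$.

Apply (4) with $g_1=\max\{g_0,2i_0\}$. The first sum tends to zero because $y\to\infty$. The second is $\mathcal O(e^{\Lambda-\Lambda/(1-\varepsilon)})$, which also tends to zero. The rule thus succeeds with probability at least $\sigma(1-\varepsilon/2)\ge1-\delta$. Since $\Lambda/2\le L$, we obtain
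$$x_{\rm Ber}\le x\le\frac{(1+\varepsilon)^p}{(1-\varepsilon)^{p+2}}\,(1-\delta)^pL.$$

**Step 3: lower bound for $\delta<1/\ln K$.** Here $L=\ln(1/\delta)$. At $x=(1-\varepsilon)L$, the limit in (2) exceeds $\delta$. Hence $x_{[0,1]}\ge x_{\rm Ber}\ge(1-\varepsilon)L$.

**Step 4: a change of measure.** Put $d_i=\sqrt{i^p/H}$, $\mu_1=\frac12$, and $\mu_i=\frac12-d_i$ for $2\le i\le K+1$. We use the following Bernoulli instances, all with random labels.

- $P$ has means $\mu_1,\dots,\mu_K$.
- $P_i$ is $P$ with the mean of arm 1 lowered to $\mu_i$.
- $Q$ has means $\mu_2,\dots,\mu_{K+1}$.

Let $\mathbf M$ be the number of pulls of arm 1 under $P$ or $P_i$. Let $\mathbf M_i$ be the number of pulls of the arm with mean $\mu_i$ under $Q$.

Start from $P_i$, and change the mean of each arm $j\in\{i,\dots,K\}$ from $\mu_j$ to $\mu_{j+1}$. We call this change the *shift*. It produces $Q$, with arm 1 as the arm of mean $\mu_i$. Because the labels are random, the law of $\mathbf M$ after the shift is the law of $\mathbf M_i$ under $Q$.

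**Lemma C.** *Consider any algorithm, and let $d_i$ be small enough in terms of $\varepsilon$. Suppose that the integers $0\le s<t$ and the number $\ell>0$ satisfy*
$$2td_i^2\le(1-3\varepsilon)\ell,\qquad P(s<\mathbf M\le t)\le e^{-(1-\varepsilon)\ell}.$$
*Then*
$$P_i(\mathbf M>t)\ge P(\mathbf M>s)-\sqrt{\ell s/t}-2e^{-\varepsilon^2\ell/25}.$$

*Proof.* The event $\{\mathbf M>s\}$ depends on the stream of arm 1 only through its first $s$ rewards. By Fact 2, its probabilities under $P$ and $P_i$ differ by at most $\sqrt{2sd_i^2}\le\sqrt{\ell s/t}$.

Likewise, $E:=\{s<\mathbf M\le t\}$ depends on that stream only through its first $t$ rewards. Let $\mathbf Z$ be the log-likelihood ratio of $P_i$ to $P$ on these rewards. Under $P_i$, its mean is $t\,\mathrm{kl}(\frac12-d_i,\frac12)\le(1-2\varepsilon)\ell$. Each of its $t$ terms lies in an interval of length $\ln\frac{1+2d_i}{1-2d_i}\le5d_i$. By Fact 1,
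$$P_i(E)\le e^{(1-3\varepsilon/2)\ell}P(E)+P_i\big(\mathbf Z>(1-3\varepsilon/2)\ell\big)\le e^{-\varepsilon\ell/2}+e^{-\varepsilon^2\ell/25}.$$
Subtracting this from $P_i(\mathbf M>s)$ proves the lemma. ∎

**Step 5: lower bound for Bernoulli rewards and $\delta\ge1/\ln K$.** Put $\ell=\ln\frac{\ln K}{\delta}$, so that $\ell=2L\in[\Lambda,2\Lambda]$. Let
$$x=(1-5\varepsilon)(1-\delta)^pL,\qquad T=K+\lceil xC_pH\rceil.$$
Choose $H$ so large that $d_{K+1}\le1/K$ and
$$xH/g^p\le n_g\le(1+\varepsilon)\,xH/g^p\qquad\text{for all } g.$$
The instance $P$ is at level $x$. Suppose, for a contradiction, that its error probability is at most $\delta$.

*A range in which arm 1 is rarely discarded.* Let $\gamma=\frac1{2(p+1)}$. Consider the powers $g$ of $\rho$ for which $g$ and $\rho g$ both lie in $[K^{1-\gamma/2},K^{1-\gamma/4}]$. There are $\Omega(\ln K/\sqrt\Lambda)$ of them. The events $\{n_{\rho g}<\mathbf M\le n_g\}$ are disjoint. Each implies an error, because the output arm is pulled $n_2>n_g$ times. So for one such $g$, with $s=n_{\rho g}$ and $t=n_g$,
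$$P(s<\mathbf M\le t)=\mathcal O\Big(\frac{\delta\sqrt\Lambda}{\ln K}\Big)\le e^{-(1-\varepsilon)\ell}.$$
We also have $P(\mathbf M>s)\ge1-\delta$ and $s/t\le2e^{-p\sqrt\Lambda}$.

*Many other arms survive this range.* Define
$$R:=\Big(\frac{(1-3\varepsilon)\ell}{2(1+\varepsilon)x}\Big)^{1/p}=\frac{1+\varepsilon'}{1-\delta},$$
where $\varepsilon'>0$ depends only on $\varepsilon$ and $p$. Let $I$ be the set of integers in $[K^{1-\gamma},Rg]$. Since $1\le R=\mathcal O(\Lambda^a)$, we have $Rg\le K$ and $|I|=(1-o(1))Rg$.

Every $i\in I$ satisfies $2td_i^2\le2(1+\varepsilon)x(i/g)^p\le(1-3\varepsilon)\ell$. By Lemma C, $P_i(\mathbf M>t)$ is at least $1-\delta$ minus a negligible term.

For `N-Seq-El`, the event $\{\mathbf M>t\}$ depends only on the labels and the first $t$ rewards of every arm. Since $d_{j+1}-d_j\le p\,d_{K+1}/(2j)$, the divergence of the shift on these rewards is at most
$$\frac{16}3\,t\sum_{j=i}^K(d_{j+1}-d_j)^2\le\frac{3p^2\,t\,d_{K+1}^2}{i}\le\frac{3p^2\ell\,(2K^\gamma)^p}{K^{1-\gamma}}=\mathcal O(\Lambda K^{-1/2}).$$
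By Fact 2 and $1-\delta\ge\Lambda^{-a}$, it follows that $Q(\mathbf M_i>t)\ge(1-o(1))(1-\delta)$, uniformly over $i\in I$.

*The contradiction.* On any instance, fewer than $g$ arms are pulled more than $t=n_g$ times. Therefore
$$g\ge\sum_{i\in I}Q(\mathbf M_i>t)\ge(1-o(1))\,Rg\,(1-\delta)=(1-o(1))(1+\varepsilon')\,g.$$
This is false for large $K$. Hence $x_{\rm Ber}\ge(1-5\varepsilon)(1-\delta)^pL$. Together with Step 3, this also gives the lower bound on $x_{[0,1]}$ for $\delta<\varepsilon$.

**Step 6: lower bound for $[0,1]$ rewards and $\delta\ge\varepsilon$.** Here $L=\Lambda/2+\mathcal O(1)$. Put $x=(1-\varepsilon)\Lambda/2$ and $T=K+\lceil xC_pH\rceil$. Let arm 1 be a fair coin, and let each arm $i\ge2$ always pay $\frac12-d_i$.

While arm 1 remains, the other arms are discarded in the order $K,K-1,\dots$. So success requires $\hat\mu_{1,n_g}\ge\frac12-d_g$ for all $g$. Let $H\to\infty$ with $K$ fixed. By the multivariate central limit theorem, the probability of this event tends to
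$$\mathbb P(\mathbf Z_g\ge-2\sqrt x\ \text{ for all } g),$$
where $\mathbf Z_g=g^{p/2}\mathbf B(g^{-p})$ and $\mathbf B$ is a standard Brownian motion.

Keep only $g=\rho^j$ for $1\le j\le J$, where $J=\lfloor\ln K/\ln\rho\rfloor=e^{(1-o(1))\Lambda}$. With $\kappa=\rho^{-p/2}$, we can write
$$\mathbf Z_{\rho^j}=\kappa\,\mathbf Z_{\rho^{j+1}}+\sqrt{1-\kappa^2}\,\mathbf Y_j\qquad(j<J),$$
where the $\mathbf Y_j$ are independent standard normal variables.

Except with probability at most $Je^{-\Lambda^2/2}$, all the $\mathbf Z_{\rho^j}$ are at most $\Lambda$. The event above then requires $\mathbf Y_j\ge-u$ for all $j<J$, where $u=(2\sqrt x+\kappa\Lambda)/\sqrt{1-\kappa^2}$. Since $u^2/2=(1-\varepsilon+o(1))\Lambda$, this has probability at most
$$e^{-(J-1)\Phi(-u)}=\exp\big(-e^{(\varepsilon-o(1))\Lambda}\big).$$
Both terms are negligible. For large $H$, the success probability is thus below $\Lambda^{-a}\le1-\delta$. Hence $x_{[0,1]}\ge(1-\varepsilon)\Lambda/2$. ∎

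### Proof of Corollary 4

Let $\sigma=\min\{1,(2x/\Lambda)^{1/p}\}$, fix $\zeta\in(0,1)$, and apply Theorem 3 with $a=2/p$.

For $1-\delta=(1-\zeta)\sigma$, we have $\delta\ge\zeta$, so $L\sim\Lambda/2$ and $x_{\rm Ber}<x$ for large $K$. Thus $S_{\rm Ber}(x)\ge(1-\zeta)\sigma$.

If $(1+\zeta)\sigma<1$, take $1-\delta=(1+\zeta)\sigma$. Since $L\ge\Lambda/2$, we get $x_{\rm Ber}>x$ for large $K$, and so $S_{\rm Ber}(x)\le(1+\zeta)\sigma$. This bound is trivial when $(1+\zeta)\sigma\ge1$.

The claims for $[0,1]$ rewards follow because $x_{[0,1]}(K,\delta)\sim\Lambda/2$ for every fixed $\delta\in(0,1)$. ∎

### Proof of Proposition 5

Apply Lemma B, with parameters $p$ and $\varepsilon=\frac12$, to the schedule with exponent $q$. It has $y_g\ge x\,(C_p/C_q)\,g^{p-q}$.

If $1<q<p$, then $C_p$ and $C_q$ are of constant order, so $y_g\ge c'x\,g^{p-q}$. If $p<q<1$, then $C_p/C_q$ is of order $K^{q-p}$, so $y_g\ge c'x\,(K/g)^{q-p}$. Here $c'>0$ depends only on $p$ and $q$.

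In both cases, the first sum in (4) is $\mathcal O(e^{-c'x})$. Consecutive $b_j$ differ by a factor of at least $1/(1-\eta)$. So the second sum is at most $\sum_{j\ge0}e^{-c'x\lambda^j}$, where $\lambda=(1-\eta)^{-|p-q|}>1$. This is $\mathcal O(e^{-c'x})$ for $x\ge1$. For $x<1$, the claim holds by enlarging $c$. ∎

### Proof of Theorem 6

We use the notation of Step 4 with $p=1$, and we fix $\varepsilon\in(0,\frac15)$. Since $H\ge K^2$, all the $d_i$ tend to zero. We may assume $T\le H\Lambda\ln K$, as the claim is otherwise trivial. Let $S$ be the success probability under $P$, and let $k=\lceil K^\varepsilon\rceil$.

For $j\ge k$, we have $(d_{j+1}-d_j)^2\le1/(4Hk)$. By Fact 2, for every $i\ge k$ the divergence of the shift on the entire history is at most $4T/(3Hk)$. So the shift changes the probability of every event by a negligible amount.

Put $D=(1-3\varepsilon)\Lambda H/2$. For $k\le i\le K$, define
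$$t_i=\lfloor D/i\rfloor,\qquad s_i=\lfloor De^{-\sqrt\Lambda}/i\rfloor.$$

*Success requires many pulls of arm 1.* Let $F$ be the event that arm 1 is the output and $\mathbf M\le s_k$. There is an $i\in[k,2k)$ such that, under $Q$, the arm with mean $\mu_i$ is the output with probability at most $1/k$. Undoing the shift shows that $P_i(F)$ is negligible.

The event $F$ depends on the stream of arm 1 only through its first $s_k$ rewards. Hence
$$|P(F)-P_i(F)|\le\sqrt{2s_kd_i^2}\le\sqrt{2\Lambda}\,e^{-\sqrt\Lambda/2}.$$
So $P(F)$ is negligible. For every $i\ge k$, it follows that $P(\mathbf M>s_i)$ is at least $S$ minus a negligible term.

*Most ranges are rarely used.* Call $i\in[k,K]$ *good* if $P(s_i<\mathbf M\le t_i)\le e^{-(1-\varepsilon)\Lambda}$. For a fixed integer $m\ge1$, the indices with $s_i<m\le t_i$ lie in $(De^{-\sqrt\Lambda}/m,\ D/m]$. Their reciprocals sum to at most $1+\sqrt\Lambda$. Therefore
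$$\sum_{i=k}^K\frac1i\,P(s_i<\mathbf M\le t_i)\le1+\sqrt\Lambda.$$
The reciprocals of the indices that are not good thus sum to at most $(1+\sqrt\Lambda)(\ln K)^{1-\varepsilon}=o(\ln K)$. Consequently,
$$\sum_{i\text{ good}}\frac1i\ge(1-\varepsilon-o(1))\ln K.$$

*Counting pulls.* For each good $i$, apply Lemma C with $\ell=\Lambda$, and then the shift. This gives $Q(\mathbf M_i>t_i)\ge S-\xi$, with $\xi$ negligible. If $S\le\xi$, we are done. Otherwise, since $t_i+1\ge D/i$,
$$T\ge\sum_{i\text{ good}}(t_i+1)\,Q(\mathbf M_i>t_i)\ge(S-\xi)(1-3\varepsilon)(1-\varepsilon-o(1))\,\frac{H\Lambda\ln K}{2}.$$
Solving for $S$ and letting $\varepsilon\to0$ slowly completes the proof. ∎
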